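# Tensor Network Skeleton Recovery under Weight Decay: A Sharp Threshold for Implicit Rerouting

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which graph a fully connected tensor network (FCTN) selects when its bond corrections carry a nuclear-norm penalty and its local tensors carry weight decay. The answer is governed by a normalized ratio $\gamma$ of the two penalties. For a weakly coupled Bayesian network whose skeleton has girth at least five, we prove that for $2<\gamma<27$ **every** global minimizer has effective graph exactly equal to the skeleton. The edges added by moralization are absent, and nothing is assumed about rerouting. The two constants do not depend on the graph, the alphabets or the conditional tables, and both are sharp. For $\gamma\le2$ the effective graph is complete. For $\gamma>27$ and binary variables, a non-moral bond appears discontinuously across every non-collider path of length two. The recovery theorem extends to arbitrary graphs under a linear independence condition, with an explicit window. It tolerates noise, and it also gives exact recovery of topology and ranks for the SVDinsTN objective.

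## 1. Introduction

A tensor network on the complete graph can represent a distribution in many ways, and a sparsity penalty chooses among them. Troyano Olivas et al. (2026) propose to penalize the nuclear norm of each bond's deviation from a rank-one baseline, and argue that the surviving bonds form the moral graph of the underlying causal DAG. They assume that no *implicit rerouting* occurs, meaning that no local tensor computes a dependence between two other sites. We ask what happens when implicit rerouting is allowed and paid for. What does it cost compared with a direct bond, and which graph is then optimal?

Earlier work on finding the graph of a tensor network is of two kinds. *Test-based* methods have guarantees within a prescribed family: Chen et al. (2022) recover rings and paths from matricization ranks, and Tang et al. (2022) recover trees from mutual information. *Penalty-based* methods prune a complete graph. The closest to our setting is SVDinsTN (Zheng et al., 2024), which combines weight decay with an $\ell_1$ penalty on diagonal bonds. Its authors prove convergence to a critical point and observe structure recovery in experiments. Wang et al. (2026) state a bound on the rank error of a different, multiscale algorithm. We know of no earlier result identifying the global minimizers of either weight-decayed objective studied here.

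We identify them for weakly coupled targets. With $\epsilon$ denoting the coupling strength, the main ideas are as follows.

- A direct bond costs the square root of the correlation it carries (Lemma 5). Correlations at distance two have size $\epsilon^2$, so a direct bond for them costs order $\epsilon$. Computing them inside the middle tensor also costs order $\epsilon$.
- Constants decide this competition. On a binary chain, moving a fraction $x$ of the end-to-end correlation to a direct bond changes the penalty, to leading order, by a positive multiple of
$$\Lambda(x)=\sqrt{8\gamma|x|}-\tfrac{\gamma}{2}(2x-x^2). \tag{1}$$
This is negative somewhere exactly when $\gamma>27$. An interpolation inequality gives the same constant for all alphabets (Lemma 6).
- No other change to the network is profitable. Cumulants on stars determine the local tensors, with an error quadratic in the cost of the surplus bonds (Lemma 11). This forces the surplus to vanish exactly.

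The main result is Theorem 14. Proposition 13 and Theorem 16 show that its window is sharp. For binary networks of girth at least five and any $\gamma\ne27$, it follows that the effective graph at weak coupling can equal the moral graph only if the latter is complete or is the skeleton. Inside the window, however, the v-structures can be read from the optimal local tensors (Corollary 15).

Sections 2–4 give the problem, the definitions and the objective. Section 5 proves three basic lemmas, and Section 6 analyzes optimal networks. Sections 7 and 8 treat exact and noisy data. Section 9 gives examples, Section 10 discusses limitations, and Section 11 concludes.

## 2. Problem Statement

Let $V$ be a set of $m\ge3$ sites with finite alphabets $\mathcal X_v$, and let $p$ be a distribution on $\mathcal X=\prod_v\mathcal X_v$. An FCTN $\theta$ has an $r\times r$ bond matrix $B_e$ for every pair $e$ of sites. Each site has a real local tensor $N_v$, with one physical index in $\mathcal X_v$ and one index in $\{0,\dots,r-1\}$ for each $e\ni v$. We write $TN(\theta)$ for the contraction and $\|\cdot\|$ for the Frobenius norm.

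Troyano Olivas et al. set $B_e=J+C_e$, where $J$ is the all-ones matrix, and define the effective graph $G_{\rm eff}=\{e:C_e\ne0\}$. They minimize a factorized form of
$$\|p-TN(\theta)\|^2+\beta\sum_e\|C_e\|_*. \tag{2}$$

**Proposition 1 (Free Local Tensors).** *Every minimizer of (2) has $C_e=0$ for all $e$.*

*Proof.* For $\delta>0$ the matrix $J+\delta I$ is invertible. Replace each $B_e$ by it and absorb $B_e(J+\delta I)^{-1}$ into one end of $e$. The contraction is unchanged, and the penalty tends to zero with $\delta$. ∎

Thus (2) has a zero-error minimizer only when $p$ is a product, and the local tensors must be controlled. We add weight decay $\alpha\sum_v\|N_v\|^2$ to (2) and ask for the effective graph of the global minimizers.

## 3. Definitions

### 3.1 Weakly Coupled Tensors

For a set $F$ of bonds at $v$, the *block* $N_v[F]$ is the subtensor whose bond indices are nonzero on $F$ and zero elsewhere. Fix unit vectors $\omega_v\in\mathbb R^{\mathcal X_v}$, and put $W_v=\omega_v^\perp$ and $\omega=\bigotimes_v\omega_v$. Fix a graph $G$ on $V$ and integers $1\le k_e<r$ for $e\in G$. All asymptotics are for $\epsilon\to0$ with the other data fixed.

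**Definition 2 (Weak Coupling).** A tensor $T=T_\epsilon$ is *weakly coupled on $G$* if it is the contraction of a *planted network* on $G$ with bonds $\operatorname{diag}(1,\epsilon I_{k_e})$ and local tensors $P_v+O(\epsilon)$, where $P_v[\emptyset]=\omega_v$ and each $P_v[e]$ is an injective map $\mathbb R^{k_e}\to W_v$.

For $e=uv\in G$ choose a thin singular value decomposition (SVD)
$$R_e:=P_u[e]P_v[e]^\top=U_{u,e}\Sigma_eU_{v,e}^\top .$$
After a change of basis on the bond, we may assume $P_v[e]=U_{v,e}\Sigma_e^{1/2}$ at both ends. For $e\notin G$ put $k_e=0$ and $R_e=0$.

A *path* always means an unoriented path $u-v-w$ in $G$, with distinct edges $e=uv$ and $e'=vw$. Its *transfer matrix* is
$$H_{uvw}=\Sigma_e^{-1/2}\,\langle\omega_v,P_v[e,e']\rangle\,\Sigma_{e'}^{-1/2},$$
where the bracket contracts the physical index.

### 3.2 Weakly Coupled Bayesian Networks

Take a DAG with skeleton $G$ and a positive product distribution $\pi=\prod_v\pi_v$. Give each arrow $e=(u\to v)$ a feature map $\phi_e:\mathcal X_u\to\mathbb R^{k_e}$ whose coordinates are linearly independent and have $\pi_u$-mean zero. We call the Bayesian network *weakly coupled* if
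$$p(x_v\mid x_{\mathrm{pa}(v)})=\pi_v(x_v)\sum_F\epsilon^{|F|}\Big\langle\psi_{v,F}(x_v)+O(\epsilon),\ \bigotimes_{(u\to v)\in F}\phi_{uv}(x_u)\Big\rangle .$$
Here $F$ runs over the sets of arrows into $v$, and the $O(\epsilon)$ terms are functions of $x_v$ and $\epsilon$. We require $\psi_{v,\emptyset}=1$, and that each $\psi_{v,\{e\}}$ have linearly independent coordinates.

For example, every logistic network $p(x_v\mid x_{\mathrm{pa}(v)})\propto\exp\big(x_v(b_v+\epsilon\sum_u w_{uv}x_u)\big)$ on $\{\pm1\}$ with nonzero weights is weakly coupled. Indeed, in its multilinear expansion in the centered parents, the coefficient of $F$ is an $|F|$-fold difference and so has order $\epsilon^{|F|}$.

**Proposition 3 (Transfer Matrices).** *For a weakly coupled Bayesian network, $T=p/\sqrt\pi$ is weakly coupled on the skeleton. If $u\to v\leftarrow w$, then $H_{uvw}=0$. On every other path, $H_{uvw}=U_{v,e}^\top U_{v,e'}$.*

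*Proof.* Take $\omega_v=\sqrt{\pi_v}$. For a set $F$ of incoming arrows and a set $F'$ of outgoing arrows, take
$$P_v[F\cup F']=\sqrt{\pi_v}\;\psi_{v,F}\otimes\bigotimes_{e\in F'}\phi_e .$$
With the $O(\epsilon)$ terms included, these tensors contract to $T$. Products of features of distinct parents are linearly independent, so normalization of the conditionals forces $\mathbb E_{\pi_v}\psi_{v,F}=0$ for $F\neq\emptyset$. Hence each $P_v[e]$ maps into $W_v$, and $H_{uvw}=0$ at colliders. On the other paths, $\langle\omega_v,P_v[e,e']\rangle=P_v[e]^\top P_v[e']$. ∎

## 4. Objective Function

An orthogonal change of basis turns $J$ into $rE$, where $E=\operatorname{diag}(1,0,\dots,0)$. From now on we divide the bonds by $r$ and write $B_e=E+C_e$. We consider two penalties, with fixed positive weights:
$$\Omega=\sum_v\|N_v\|^2+\gamma\sum_e\|C_e\|_*,\qquad \Omega'=\sum_v\|N_v\|^2+\sum_e\gamma_e\|B_e\|_* .$$

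**Definition 4 (Solutions).** A *zero-error solution*, or solution at level $\lambda=0$, minimizes the penalty subject to $TN(\theta)=T$. A *solution at level $\lambda>0$* minimizes $\|\hat T-TN(\theta)\|^2$ plus $\lambda$ times the penalty, for some $\hat T$ with $\|\hat T-T\|\le\lambda$.

Solutions exist for weakly coupled $T$ because both penalties are coercive. Every solution minimizes the penalty among networks with the same contraction.

If $\pi$ is uniform and $T=p/\sqrt\pi$, rescaling the local tensors turns (2) with weight decay into the problem for $\Omega$, with
$$\gamma=\frac{\beta}{\alpha}\,r^m|\mathcal X|^{1/m},\qquad\lambda=\alpha\,r^{1-m}|\mathcal X|^{1-1/m}.$$
Other choices of $\pi$ correspond to weighted norms. The penalty $\Omega'$, restricted to diagonal bonds, is that of SVDinsTN.

**Diagonal form.** Absorbing singular vectors into the local tensors gives $B_e=s_e\operatorname{diag}(1,t_e)$, where $s_e=\|B_e\|_{\rm op}$ and $t_e$ is diagonal, nonnegative and nonincreasing. This preserves $\Omega'$. Mirsky's inequality $\sum_i|\sigma_i(B)-\sigma_i(E)|\le\|B-E\|_*$ (Bhatia, 1997) shows that it increases no $\|C_e\|_*$. For a solution of the $\Omega$ problem it therefore preserves every $\|C_e\|_*$. We take all solutions in this form and write $\tau_e=\operatorname{tr}t_e$. Contracting one site at a time gives
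$$\|TN(\theta)\|\le\prod_v\|N_v\|\prod_es_e. \tag{3}$$

**Reduced networks.** A diagonal network $\vartheta$ is *reduced* if all $s_e=1$ and all $\langle\omega_v,N_v[\emptyset]\rangle=1$. We name its blocks
$$N_v[\emptyset]=\omega_v+f_v,\qquad N_v[e]=\omega_vg_{v,e}^\top+A_{v,e},\qquad N_v[F]=M_{v,F}\quad(|F|\ge2),$$
where $f_v$ and the columns of $A_{v,e}$ lie in $W_v$. Put
$$y_v=\|N_v\|^2-1,\qquad Z=\frac{\langle\omega,TN(\vartheta)\rangle}{\langle\omega,T\rangle},\qquad \Pi=Z^{-2}\prod_v(1+y_v).$$

Let $\Psi(\vartheta)$ be the least penalty of a rescaling of $\vartheta$ that has the same $\omega$-coefficient as $T$. For $\Omega$ we rescale only the local tensors, and for $\Omega'$ we also rescale the bonds. The arithmetic–geometric mean inequality gives, respectively,
$$\Psi=m\Pi^{1/m}+\gamma\sum_e\tau_e,\qquad\Psi=\text{const}\cdot m^2\Big(\Pi\prod_e(1+\tau_e)^2\Big)^{1/m^2}.$$
We drop the constant factor, which affects only implied constants, and **set $\gamma=2$ whenever the penalty is $\Omega'$**. In both cases $\Psi$ is then a smooth function of $(y,\tau,\log Z)$. At the origin it has some value $\Psi_0$ and satisfies
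$$\partial\Psi/\partial y_v=1,\qquad\partial\Psi/\partial\tau_e=\gamma. \tag{4}$$

## 5. Theoretical Framework

We need one assumption. It concerns only the planted network and places no restriction on its competitors.

**Assumption 1 (Separation).** Each $U_{v,e}$ has a left inverse $L_{v,e}$ such that $L_{v,e}U_{v,e'}=0$ whenever $e'\ne e$ is an edge at $v$ lying with $e$ on a cycle of length three or four.

Define the *rerouting coefficient*
$$\chi=\max_{u\ne w}\ \sum_{v:\ u-v-w}\|H_{uvw}\|_{\rm op}^{3/2}\,\big(\|L_{u,uv}\|_{\rm op}\|L_{w,vw}\|_{\rm op}\big)^{1/2}.$$
Changing the SVDs multiplies these matrices by orthogonal ones and does not affect $\chi$. By Proposition 3, there are two simple cases for Bayesian networks.

- **Girth at least five**, which includes all polytrees. The assumption holds with $L=U^\top$. Two sites have at most one common neighbor, so $\chi\le1$.
- **Arbitrary DAGs with independent features.** The assumption holds if, at each site, the ranges of the maps $P_v[e]$ are linearly independent. If they are orthogonal, then $\chi=0$.

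### 5.1 Basic Lemmas

Write $\Phi(X)=\sum_i\sigma_i(X)^{1/2}$. The first lemma is a known type of variational formula for Schatten quasi-norms (see Xu et al., 2017). We include the proof because we need the equality case.

**Lemma 5 (Cost of a Direct Bond).** *For matrices $A,A'$ and a square matrix $t$,*
$$\|A\|^2+\|A'\|^2+\gamma\|t\|_*\ge\sqrt{8\gamma}\,\Phi(AtA'^\top).$$
*Suppose $t$ is nonnegative diagonal and equality holds. Then the columns with $t_i=0$ vanish. After deleting them, there is a thin SVD $AtA'^\top=U\Sigma U'^\top$ with*
$$t=(2/\gamma)^{1/2}\Sigma^{1/2},\qquad A=(\gamma/2)^{1/4}U\Sigma^{1/4},\qquad A'=(\gamma/2)^{1/4}U'\Sigma^{1/4}.$$

*Proof.* We may diagonalize $t$. The columns satisfy $\|a_i\|^2+\|a_i'\|^2+\gamma t_i\ge(8\gamma t_i\|a_i\|\|a'_i\|)^{1/2}$. Summing and using Rotfel'd's inequality $\Phi(X+X')\le\Phi(X)+\Phi(X')$ (Bhatia, 1997) proves the bound.

In the equality case, columns with $t_i=0$ must vanish, so assume that $t$ is positive definite. The cost is stationary at $s=0$ under $A\mapsto A(I+sK)$, $t\mapsto(I+sK)^{-1}t$, for every $K$. This gives $A^\top A=\gamma t/2$, and likewise $A'^\top A'=\gamma t/2$. The formulas follow with $\Sigma=\gamma t^2/2$. ∎

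**Lemma 6 (Gain from a Direct Bond).** *For positive diagonal $D,D'$ and any $H,Y$,*
$$2\langle H,D^2YD'^2\rangle-\|D^3YD'^3\|^2\le\sqrt{32/27}\,\|H\|_{\rm op}^{3/2}\,\Phi(Y).$$

*Proof.* We use standard complex interpolation. The singular values of $Y_\zeta=D^\zeta YD'^\zeta$ depend only on $\operatorname{Re}\zeta$. The three-lines theorem, applied to the $j$-th exterior power of $Y_\zeta$, gives
$$\prod_{i\le j}\sigma_i(Y_2)\le\prod_{i\le j}\sigma_i(Y_0)^{1/3}\sigma_i(Y_3)^{2/3}.$$
Weak log-majorization implies weak majorization. Hölder's inequality then gives $\|Y_2\|_*\le\Phi(Y)^{2/3}q^{2/3}$, where $q=\|Y_3\|$. With $c=\|H\|_{\rm op}\Phi(Y)^{2/3}$, the left side of the claim is at most $2cq^{2/3}-q^2$. The maximum of this over $q\ge0$ is $\sqrt{32/27}\,c^{3/2}$. ∎

### 5.2 Connected Expansion

Make $\bigotimes_v(\mathbb R\omega_v\oplus W_v)$ a commutative algebra by declaring, at each site, that $\omega_v$ is the unit and $W_v\cdot W_v=0$. For a tensor near $\omega$, write its logarithm in this algebra as $\sum_{S\subseteq V}\kappa_S$, with $\kappa_S\in\bigotimes_{v\in S}W_v$. The *cumulants* $\kappa_S$ are smooth near $\omega$, and for $S\ne\emptyset$ they are invariant under scaling.

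For a reduced network, $\kappa_S$ is a power series in the entries of $t,f,g,A,M$, absolutely convergent near zero. We call entries of $f,g,A,M$ *site factors*. A site factor is *excited* if its physical index lies in $W_v$. The *support* of a monomial consists of the sites contributing a site factor and the bonds contributing an entry of $t$.

The next lemma is the usual connectedness property of cluster expansions (see Friedli and Velenik, 2017).

**Lemma 7 (Connected Expansion).** *Every monomial of $\kappa_S$ has the following properties.*

1. *At each end of a bond $e$, the number of site factors carrying the index $i\ge1$ on $e$ equals the exponent of $t_{e,i}$.*
2. *Each site of $S$ contributes exactly one excited factor, and other sites contribute none.*
3. *The support is connected.*

*A term of the contraction with connected nonempty support appears in the logarithm with coefficient one.*

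*Proof.* Properties 1 and 2 hold for the terms of $TN-\omega$, and hence for their nonzero products. Setting $t=0$ on all bonds across a cut makes the contraction a product and its logarithm a sum, which proves 3. A term of the contraction has at most one factor per site. If it were a product of several terms, they would occupy disjoint sets of sites, and by property 1 its support would be disconnected. ∎

We record three consequences.

- **(a)** Each monomial of $\kappa_\emptyset$ contains a $t$ and two factors of type $g$ or $M$.
- **(b)** Each monomial of $\kappa_v-f_v$ contains a $t$, a factor from $v$, and a factor of type $g$ or $M$ from another site.
- **(c)** For $e=uv$, each monomial of $\kappa_e-A_{u,e}t_eA_{v,e}^\top$ is of one of two kinds. If it has only one factor $t$, it contains an $f$, a $g$ and a further site factor. Otherwise it contains two factors $t$, a factor from each of $u$ and $v$, and a further factor of type $g$ or $M$.

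## 6. Tensor Network Properties

In this section $T$ is weakly coupled and satisfies Assumption 1. The penalty is $\Omega$ with $\gamma>2$, or $\Omega'$. Put
$$h=\epsilon^{1/4},\qquad\bar t_e=(2/\gamma)^{1/2}\Sigma_e^{1/2},\qquad\bar A_{v,e}=(\gamma/2)^{1/4}U_{v,e}\Sigma_e^{1/4},\qquad D_e=(\epsilon\Sigma_e)^{-1/4}.$$
We fix a sequence $\epsilon\to0$ and solutions $\theta$ at levels $0\le\lambda\le\epsilon^{3m}$. We pass to subsequences freely, since each theorem below could fail only along such a sequence.

### 6.1 Gauge Freedom of the Planted Network

Choose a first end $u$ for each edge $e=uv$ of $G$.

**Lemma 8 (Planted Gauges).** *Let positive diagonal matrices $\tilde t_e$, invertible matrices $K_{u,e}$ and vectors $\xi_{u,e},\xi_{v,e}$ range over compact sets. Put $K_{v,e}=K_{u,e}^{-\top}\tilde t_e^{-1}$. Changes of basis on the bonds, followed by rescaling, turn the planted network into a reduced network that depends continuously on these parameters and satisfies, uniformly and at all sites,*
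$$t_e=h^2\tilde t_e,\qquad f_v=O(h^4),\qquad g_{v,e}=h^2\xi_{v,e}+O(h^5),$$
$$A_{v,e}=hP_v[e]K_{v,e}+O(h^5),\qquad M_{v,F}=h^{|F|}\Big(P_v[F]\bigotimes_{e\in F}K_{v,e}+O(h)\Big).$$

*Proof.* Multiply each planted block $F$ by $h^{|F|}$ and replace the bonds by $\operatorname{diag}(1,h^2I)$. This preserves the contraction. On the edge $e$, write $K=K_{u,e}$ and multiply the two local tensors on the right by
$$\Gamma_u=\begin{pmatrix}1&h^2\xi_{u,e}^\top\\-h^4K\tilde t_e\xi_{v,e}&K\end{pmatrix},\qquad\Gamma_v=\begin{pmatrix}1&h^2\xi_{v,e}^\top\\-h^4K^{-\top}\xi_{u,e}&K_{v,e}\end{pmatrix}+O(h^6).$$
Here $\Gamma_v$ is defined by the exact identity $\Gamma_u\operatorname{diag}(1,t_e)\Gamma_v^\top=\operatorname{diag}(1,h^2I)$.

A new block $F$ is a sum over the old blocks $F'$. In each term, a bond contributes order $h$ if it is in $F\cap F'$, order $h^2$ if it is in $F\setminus F'$, and order $h^5$ if it is in $F'\setminus F$. Reducing the network divides each local tensor by $1+O(h^4)$. The estimates follow. ∎

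The choice $\tilde t=\bar t$, $K=\bar t^{-1/2}$, $\xi=0$ gives a network $\vartheta_0$ with $A=h\bar A+O(h^5)$. By (4), (b) and (c),
$$\Psi(\vartheta_0)=\Psi_0+\sqrt{8\gamma}\sum_e\Phi(\epsilon R_e)+O(h^4),\qquad\kappa_v(T)=O(h^4),\qquad\kappa_e(T)=\epsilon R_e+O(h^8). \tag{5}$$

Put $T'=TN(\theta)$ and $\rho=h^{-3m}\|T'-T\|$. Comparison with $\vartheta_0$ gives $\|T'-T\|=O(\sqrt\lambda)$, so $\rho=O(h^{3m})$. In particular, $T'=\omega+O(h^4)$.

### 6.2 Size of an Optimal Network

**Lemma 9 (Localization).** *The solution $\theta$ is a rescaling of a reduced network $\vartheta$ with $y_v,\tau_e=O(h^2)$. For the penalty $\Omega$, all $s_e$ equal $1$.*

*Proof.* For $\Omega$, put $n_v=\|N_v\|^2$. By (3) and (5),
$$\sum_v(n_v-1-\log n_v)+\sum_e\big(\gamma|s_e-1|-2\log s_e\big)+\gamma\sum_es_e\tau_e\ \le\ \Omega(\theta)-m-2\log\|T'\|\ \le\ O(h^2).$$
Since $\gamma>2$, every summand is nonnegative. Hence $n_v\to1$, $s_e\to1$ and $\tau_e=O(h^2)$. If $s_e\ne1$, replace $B_e$ by $cB_e$ and one $N_v$ by $N_v/c$. The derivative of $\Omega$ at $c=1$ is $\pm\gamma-2+o(1)\ne0$, contradicting optimality. Thus $s_e=1$. Also $\sum_vn_v\le m+O(h^2)$, so $\prod_v\|N_v\|\le1+O(h^2)$.

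For $\Omega'$, optimal scaling and comparison with $\vartheta_0$ give $\prod_v\|N_v\|\prod_es_e(1+\tau_e)\le1+O(h^2)$. By (3), $\tau_e=O(h^2)$. After moving the scalars $s_e$ into the local tensors, we again have $\prod_v\|N_v\|\le1+O(h^2)$.

In both cases put $\nu_v=\langle\omega_v,N_v[\emptyset]\rangle$. Then $\prod_v\nu_v=\langle\omega,T'\rangle+O(h^2)=1+O(h^2)$. Dividing $N_v$ by $\nu_v$ gives a reduced network with $\prod_v(1+y_v)\le1+O(h^2)$. ∎

The penalty of $\theta$ is $\Psi(\vartheta)+O(\rho)$. Consequently, every reduced network $\vartheta'$ whose contraction is a positive multiple of $T$ satisfies
$$\Psi(\vartheta)\le\Psi(\vartheta')+O(\lambda+\rho). \tag{6}$$

Call the indices $1,\dots,k_e$ on the bond $e$ *main* and the larger ones *surplus*. Deleting all surplus indices from $\vartheta$ gives its *core* $\vartheta^\circ$, a network on $G$. The *surplus cost* $\eta\ge0$ is the resulting decrease of $\sum_vy_v+\gamma\sum_e\tau_e$.

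For a pair $e=uv$, let $c_e=\|A_{u,e}\|^2+\|A_{v,e}\|^2+\gamma\tau_e$. Let $\eta_e$ and $X_e$ be the contributions of the surplus indices to $c_e$ and to $A_{u,e}t_eA_{v,e}^\top$. By the definitions and Lemma 5,
$$\sum_e\eta_e\le\eta,\qquad\sqrt{8\gamma}\,\Phi(X_e)\le\eta_e. \tag{7}$$

**Lemma 10 (Leading Order).** *In $\vartheta$ we have $f=O(h^4)$, $g,M=O(h^2)$ and $\eta=O(h^4)$. Along a subsequence, and for a suitable choice of the SVDs of the $R_e$,*
$$h^{-2}t_e^\circ\to\bar t_e,\qquad h^{-1}A^\circ_{v,e}\to\bar A_{v,e},\qquad A^\circ_{u,e}t^\circ_eA_{v,e}^{\circ\top}=\epsilon R_e+O(h^8). \tag{8}$$

*Proof.* By Lemma 9, site factors are $O(h)$ and $t=O(h^2)$. For $S\ne\emptyset$ we have $\kappa_S(\vartheta)=\kappa_S(T)+O(h^{3m}\rho)$. Put $\mu=h^2+\max(\|g\|,\|M\|)$, so $\mu=O(h)$. Applying (a), (b) and (c) in turn, together with (5), gives
$$\log Z=O(h^4),\qquad f_v=O(h^4),\qquad A_{u,e}t_eA_{v,e}^\top=\epsilon R_e+O(h^6\mu).$$
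Singular values are Lipschitz, so Lemma 5 gives $c_e\ge\sqrt{8\gamma}\,\Phi(\epsilon R_e)-O(h^4\mu)$. By (4),
$$\Psi(\vartheta)=\Psi_0+\sum_ec_e+\sum\big(\|f\|^2+\|g\|^2+\|M\|^2\big)+O(h^4).$$
Comparing with $\vartheta_0$ through (6) yields $\mu=O(h^2)$ and $c_e=\sqrt{8\gamma}\,\Phi(\epsilon R_e)+O(h^4)$ for every $e$.

Any limit of $(A_{u,e}/h,\ t_e/h^2,\ A_{v,e}/h)$ is therefore an equality case of Lemma 5 with product $R_e$. This gives the two limits in (8), and also $\eta_e=o(h^2)$.

Since $X_e=O(\eta_e^2)$, applying Lemma 5 to the main indices alone gives
$$c_e-\eta_e\ge\sqrt{8\gamma}\,\Phi(\epsilon R_e)-O(h^{-2}\eta_e^2+h^6).$$
Thus $\eta_e\le O(h^4)+o(\eta_e)$, so $\eta_e=O(h^4)$. This proves the last part of (8). Together with $\mu=O(h^2)$, it also gives $\eta=O(h^4)$. ∎

### 6.3 Rigidity of the Core

For a path $u-v-w$, put $Y_{uvw}=L_{u,e}X_{uw}L_{w,e'}^\top$.

**Lemma 11 (Rigidity).** *There is a network $\vartheta^*$ as in Lemma 8, with $K\to\bar t^{-1/2}$, that has the same $t$ and $g$ as the core and the following properties. Write $\delta$ for the value in $\vartheta^\circ$ minus the value in $\vartheta^*$. Then*
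$$\Delta:=\max\big(h^{-4}\|\delta f\|,\ h^{-4}\|\delta A\|,\ h^{-2}\|\delta M\|\big)=O(h^{-8}\eta^2+\rho), \tag{9}$$
*and on every path*
$$\delta M_{v,\{e,e'\}}=-(\gamma/2)^{1/2}\,\omega_v\otimes D_e^3Y_{uvw}D_{e'}^3+o(h^{-2}\eta)+O(\rho). \tag{10}$$

*Proof.*

**Choice of gauge.** In Lemma 8 take $\tilde t=h^{-2}t^\circ$. Consider, for all edges at once, the map
$$(K_{u,e},\xi_{u,e},\xi_{v,e})\mapsto\big(h^{-1}\Sigma_e^{-1/2}U_{u,e}^\top A_{u,e},\ h^{-2}g_{u,e},\ h^{-2}g_{v,e}\big).$$
It is continuous and converges to the identity uniformly on compact sets. For the core, the values on the right are bounded, and the first tends to $\bar t_e^{-1/2}$. Brouwer's theorem on a small ball around these values gives parameters, within $o(1)$ of them, that attain them exactly. Hence $\delta t=0$, $\delta g=0$, and $U_{u,e}^\top\delta A_{u,e}=0$ at each first end.

**Weights.** Call $L_{u,e}A_{u,e'}$ *suppressed* if $e\ne e'$ lie on a common cycle of length three or four. It is $O(h^5)$ in $\vartheta^*$ by Lemma 8 and Assumption 1. The same holds in $\vartheta^\circ$: multiply the last equation of (8) for $e'$ by $L_{u,e}$, and use that $tA^\top$ has a right inverse of norm $O(h^{-3})$. Assign weights as follows.

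| Factor | $A$ | $t,\ g,\ M$ | $f$, suppressed $A$ |
|---|---|---|---|
| Weight | 1 | 2 | 4 |

On the segment between the two networks, a factor of weight $a$ is $O(h^a)$ and varies by $O(h^a\Delta)$. By absolute convergence, a subseries whose monomials all have weight at least $a$ varies by $O(h^a\Delta)$.

**Surplus monomials.** By Lemma 7, a monomial involving a surplus index contains a surplus $t=O(\eta)$ and, at each end of that bond, a site factor of size $O(\sqrt\eta)$. By connectedness, each further site brings at least one more $t$ and one more site factor. Hence, for $S\neq\emptyset$,
$$\delta\kappa_S=O\big(\eta^2h^{3\max(|S|-2,\,0)}+h^{3m}\rho\big). \tag{11}$$
For $S=\{u,w\}$, every surplus monomial outside $X_{uw}$ has an additional factor, so
$$\delta\kappa_{uw}=-X_{uw}+O(h\eta^2+h^{3m}\rho). \tag{12}$$

**Sites and edges.** By (b), the monomials of $\kappa_v-f_v$ have weight at least 5. Thus $\delta f_v=O(\eta^2+h^5\Delta+h^{3m}\rho)$.

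By (c), the remainder in $\kappa_e$ has weight at least 8. So for $e=uv\in G$,
$$\delta A_{u,e}\,t_eA_{v,e}^{\circ\top}+A^*_{u,e}t_e\,\delta A_{v,e}^\top=O(\eta^2+h^8\Delta+h^{3m}\rho).$$
Multiplying by $U_{u,e}^\top$ removes the first term and bounds $\delta A_{v,e}$. Substituting back bounds $\delta A_{u,e}$. Both are $O(h^{-3}\eta^2+h^5\Delta+h^{3m-3}\rho)$.

**Stars.** Let $F$ be a set of $j\ge2$ edges of $G$ at $v$, and let $S_0$ be the set of their other ends. Take $S=S_0$ or $S=S_0\cup\{v\}$, and apply $L_{u,uv}$ to $\kappa_S$ at every $u\in S_0$. By Lemma 7, the result contains the *star term*
$$\Big(\bigotimes_{u\in S_0}L_{u,uv}A_{u,uv}t_{uv}\Big)M_{v,F},$$
with the $\omega_v$-part or the $W_v$-part of $M_{v,F}$, respectively. The star term has weight $3j+2$. We claim that every other monomial supported on $G$ has weight at least $3j+3$.

Let the support have $n\ge j$ sites. The factors from one site have total weight at least 2, unless the site is a leaf contributing a single unsuppressed $A$.

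*Case 1: $n\ge j+2$.* The weight is at least $2(n-1)+n\ge3j+4$.

*Case 2: $n=j$.* The sites are those of $S_0$. Every bond of the support forms a triangle with $v$, so every $A$ is suppressed and every site has weight at least 2. If the support contains a cycle, then $j\ge3$ and the weight is at least $4j\ge3j+3$. Otherwise it has two leaves. The excited factor at a leaf is an $f$ or a suppressed $A$, so the weight is at least $2(j-1)+2j+4\ge3j+3$.

*Case 3: $n=j+1$.* Some site is not a leaf, so the weight is at least $3j+2$. Equality forces a star whose leaves each contribute one unsuppressed $A$. Its center has weight 2 and cannot contribute two excited factors, so it contributes one $M$. If the center lay in $S_0$, its bond to another site of $S_0$ would form a triangle with $v$. If it lay outside $S_0\cup\{v\}$, it would form a four-cycle with $v$ and two sites of $S_0$. Either way some leaf would be suppressed. So the center is $v$, and the monomial belongs to the star term.

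This proves the claim. Varying the $A$'s in the star term changes it by $O(h^{3j+5}\Delta)$. Therefore, for the corresponding part of $\delta M_{v,F}$,
$$\Big(\bigotimes_{u\in S_0}L_{u,uv}A^*_{u,uv}t_{uv}\Big)\delta M_{v,F}=\Big(\bigotimes_{u\in S_0}L_{u,uv}\Big)\delta\kappa_S+O(h^{3j+3}\Delta). \tag{13}$$
Here $L_{u,e}A^*_{u,e}t_e=(2/\gamma)^{1/4}D_e^{-3}+o(h^3)$, whose inverse is $O(h^{-3})$. By (11) and $j<m$, we get $\delta M_{v,F}=O(h^{-6}\eta^2+h^3\Delta+h^3\rho)$.

**Conclusion.** The three bounds give $\Delta=O(h^{-8}\eta^2+h\Delta+\rho)$, which proves (9). For $j=2$, substitute (12) into (13) for the $\omega_v$-part, and (11) with $|S|=3$ for the $W_v$-part. The errors are $o(h^{-6}\eta^2)+O(\rho)$. Since $\eta=O(h^4)$, this proves (10). ∎

### 6.4 Rerouting Cost

For each path define
$$Q_{uvw}=2\langle H_{uvw},D_e^2Y_{uvw}D_{e'}^2\rangle-\|D_e^3Y_{uvw}D_{e'}^3\|^2 .$$

**Lemma 12 (Cost Comparison).**
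$$\Psi(\vartheta)-\Psi(\vartheta^*)\ \ge\ \eta-\frac\gamma2\sum_{\text{paths}}Q_{uvw}-o(\eta)-O(\rho). \tag{14}$$
*In particular,*
$$\Psi(\vartheta)-\Psi(\vartheta^*)\ \ge\ \big(1-\chi\sqrt{\gamma/27}-o(1)\big)\eta-O(\rho). \tag{15}$$

*Proof.* By (9) and Lemma 10, $h^4\Delta=O(\eta+\rho)$. Hence every $y_v$ and $\tau_e$ differs between $\vartheta$ and $\vartheta^*$ by $O(\eta+\rho)$. By (a), $\log Z$ differs by $O(\eta^2+h^6\Delta)$. So (4) gives
$$\Psi(\vartheta)-\Psi(\vartheta^*)=\eta+\sum\delta\big(\|f\|^2+\|A\|^2+\|M\|^2\big)+o(\eta)+O(\rho).$$

The terms in $f$ and $A$ are $O(h^5\Delta)$. For $|F|\ge3$ we have $M^*_{v,F}=O(h^3)$, so
$$\delta\|M_{v,F}\|^2\ge2\langle M^*_{v,F},\delta M_{v,F}\rangle\ge-O(h^5\Delta).$$
All these errors are $o(\eta)+O(\rho)$.

On a path, Lemma 8 gives
$$\langle\omega_v,M^*_{v,\{e,e'\}}\rangle=(\gamma/2)^{1/2}D_e^{-1}H_{uvw}D_{e'}^{-1}+o(h^2). \tag{16}$$
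With (10), this yields $\delta\|M_{v,\{e,e'\}}\|^2=-\frac\gamma2Q_{uvw}+o(\eta)+O(\rho)$, which proves (14).

Finally, Lemma 6 and (7) give
$$\frac\gamma2Q_{uvw}\le\sqrt{\frac{\gamma}{27}}\,\|H_{uvw}\|_{\rm op}^{3/2}\sqrt{8\gamma}\,\Phi(Y_{uvw})\le\sqrt{\frac\gamma{27}}\,\|H_{uvw}\|_{\rm op}^{3/2}\big(\|L_{u,e}\|_{\rm op}\|L_{w,e'}\|_{\rm op}\big)^{1/2}\eta_{uw}.$$
Summing over the paths proves (15). ∎

## 7. Exact Recovery (Zero Error)

### 7.1 Below the Window: All Bonds Are Present

**Proposition 13 (Lower Threshold).** *Let $T$ be any tensor. If $\gamma<2\|T\|^{2/m}$, every zero-error solution for $\Omega$ has complete effective graph. In particular, this holds for all $\gamma\le2$ when $T=p/\sqrt\pi$ and $p\ne\pi$.*

*Proof.* Suppose that $C_e=0$. Replace $B_e$ by $cB_e$ and any $N_v$ by $N_v/c$. The right derivative of $\Omega$ at $c=1$ is $\gamma-2\|N_v\|^2$, so $\|N_v\|^2\le\gamma/2$ for all $v$.

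If some $s_{e'}>1$, the same variation on $e'$ is differentiable and gives $\gamma\|B_{e'}\|_*=2\|N_v\|^2\le\gamma$, which is impossible. Hence (3) gives $\|T\|^2\le(\gamma/2)^m$, a contradiction. For the last claim, $\|T\|^2=\sum_xp(x)^2/\pi(x)>1$. ∎

### 7.2 Inside the Window: The Skeleton

**Theorem 14 (Exact Recovery).** *Let $T$ be weakly coupled on $G$ and satisfy Assumption 1. Take the penalty $\Omega$ with $\gamma>2$ and $\gamma\chi^2<27$. For all sufficiently small $\epsilon$, every zero-error solution is the planted network, up to rescaling, padding by zeros and changes of basis on the bonds. Moreover,*
$$G_{\rm eff}=G,\qquad\operatorname{rank}B_e=k_e+1\quad\text{for every pair }e.$$
*If $2\chi^2<27$, the uniqueness and rank statements also hold for $\Omega'$, with any weights.*

*In particular, for weakly coupled Bayesian networks of girth at least five, these conclusions hold for $\Omega$ whenever $2<\gamma<27$, and always for $\Omega'$.*

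*Proof.* Here $\lambda=\rho=0$, so (6) gives $\Psi(\vartheta)\le\Psi(\vartheta^*)$. The coefficient of $\eta$ in (15) is eventually positive, so $\eta=0$. Then (9) gives $\vartheta=\vartheta^*$. By (8), exactly $k_e$ entries of $t_e$ are nonzero. For $\Omega$, Lemma 9 gives $C_e=\operatorname{diag}(0,t_e)$, which vanishes exactly when $e\notin G$. ∎

**Corollary 15 (V-Structures).** *Take a weakly coupled binary Bayesian network of girth at least five, and let $2<\gamma<27$. In the reduced form of any zero-error solution for $\Omega$,*
$$\frac{\langle\omega_v,M_{v,\{e,e'\}}\rangle}{A_{v,e}^\top A_{v,e'}}\ \longrightarrow\ \begin{cases}0&\text{if }u\to v\leftarrow w,\\1&\text{on every other path.}\end{cases}$$
*Thus one optimal network determines the skeleton and the v-structures, and hence the Markov equivalence class and the moral graph.*

*Proof.* For binary variables $k_e=1$ and $U_{v,e}^\top U_{v,e'}=\pm1$. By (8) and (16), the ratio tends to $H_{uvw}/(U_{v,e}^\top U_{v,e'})$. Apply Proposition 3. ∎

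### 7.3 Above the Window: Non-Moral Bonds Appear

For $\gamma>27$ we have $\Lambda(2/3)<0$. Also $\Lambda>0$ on the negative axis, and the positive critical points of $\Lambda$ are the roots in $(0,1)$ of
$$\gamma x(1-x)^2=2 .$$
The smaller root is a local maximum. The larger root $x_\gamma\in(2/3,1)$ is therefore the unique global minimizer of $\Lambda$.

**Theorem 16 (Upper Threshold).** *Take a weakly coupled binary Bayesian network of girth at least five, and let $\gamma>27$. In every zero-error solution for $\Omega$, each non-collider path $u-v-w$ has*
$$\|C_{uw}\|_*=\Big(\sqrt{2x_\gamma/\gamma}+o(1)\Big)\,\epsilon\sqrt{\Sigma_{uv}\Sigma_{vw}} .$$
*None of these pairs belongs to the moral graph. Every other pair outside the skeleton, including every pair of co-parents, has $\|C_e\|_*=o(\epsilon)$.*

The constant $\sqrt{2x_\gamma/\gamma}$ tends to $2/9$ as $\gamma\downarrow27$, so the transition is discontinuous.

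*Proof.* By the girth condition, distinct paths have distinct pairs of ends, and these ends are nonadjacent. The ends of a non-collider path thus have no common child and are not a moral edge. For such a path put $\ell=\epsilon\sqrt{\Sigma_e\Sigma_{e'}}$. Sums below run over the non-collider paths.

**Lower bound.** On a non-collider path $H_{uvw}=\pm1$. Write $Y_{uvw}=H_{uvw}\,x_{uvw}\,\ell^2$. Then $Q_{uvw}=\ell(2x_{uvw}-x_{uvw}^2)$, and $\eta_{uw}\ge\ell\sqrt{8\gamma|x_{uvw}|}$ by (7). On a collider path $Q_{uvw}\le0$. So (14) gives
$$\Psi(\vartheta)-\Psi(\vartheta^*)\ge\sum\ell\,\Lambda(x_{uvw})+\Big[\eta-\sum\ell\sqrt{8\gamma|x_{uvw}|}\Big]-o(\epsilon), \tag{17}$$
and the bracket is nonnegative.

**Edge rewiring.** We use an exact move from a path to a direct bond. It runs in the opposite direction to the reroutings of Troyano Olivas et al. (2026) and Caro et al. (2026). For scalars $a,a',b$, make the following changes, for all values of the indices not displayed.

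- At $v$, subtract $b\,N_v(e{=}0,e'{=}0)$ from $N_v(e{=}1,e'{=}1)$.
- At $u$, set $N_u(uw{=}1,e{=}0)=a\,N_u(uw{=}0,e{=}1)$ and $N_u(uw{=}1,e{=}1)=0$. Do the same at $w$, with $e'$ and $a'$.
- Give the new index on $uw$ a weight $t_{uw}$ satisfying $aa't_{uw}=b\,t_et_{e'}$.

The configurations using the new index restore exactly what was subtracted at $v$. The contraction is therefore unchanged.

**Upper bound.** Apply this move to $\vartheta^*$ on each non-collider path in turn. Take $b=x_\gamma\langle\omega_v,M^*_{v,\{e,e'\}}\rangle$, and choose $a,a',t_{uw}$ so that also
$$|a|\,\|A^*_{u,e}\|=|a'|\,\|A^*_{w,e'}\|=(\gamma t_{uw}/2)^{1/2}.$$
By Lemma 8 and (16), $\gamma t_{uw}^2/2=(x_\gamma+o(1))\ell^2$. Thus $b=O(h^2)$ and $a,a'=O(h)$.

Each move preserves the following property: an entry with $j$ nonzero indices on $G$ and $j'$ on new bonds is $O(h^{j+2j'})$. Entries with $j+2j'\ge3$ contribute $O(h^6)$ to the penalty. Among the other entries, a move changes only the block $M_{v,\{e,e'\}}$ and the two one-index blocks of its new bond.

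The first change saves $\frac\gamma2\ell(2x_\gamma-x_\gamma^2)+o(\epsilon)$. The new bond and its two blocks cost $\ell\sqrt{8\gamma x_\gamma}+o(\epsilon)$. By (4) and (6),
$$\Psi(\vartheta)-\Psi(\vartheta^*)\le\sum\ell\,\Lambda(x_\gamma)+o(\epsilon).$$

**Conclusion.** Comparison with (17) shows that every $x_{uvw}\to x_\gamma$ and that the bracket is $o(\epsilon)$. Hence $\eta_e=o(\epsilon)$ on all pairs other than the ends of non-collider paths. On such a pair of ends, every limit of $(A_{u,uw}/\sqrt\ell,\ t_{uw}/\ell,\ A_{w,uw}/\sqrt\ell)$ in $\vartheta$ is an equality case of Lemma 5 with the single singular value $x_\gamma$. So $\|C_{uw}\|_*/\ell=\tau_{uw}/\ell\to\sqrt{2x_\gamma/\gamma}$. ∎

## 8. Approximate Recovery ($\lambda>0$)

The graph remains exact when the data are noisy and the fit is not. No thresholding is needed.

**Theorem 17 (Recovery with Noise).** *Under the hypotheses of Theorem 14, for all sufficiently small $\epsilon$ and all $0<\lambda\le\epsilon^{3m}$, every solution at level $\lambda$ has $\operatorname{rank}B_e=k_e+1$ for every pair $e$. For the penalty $\Omega$, also $G_{\rm eff}=G$.*

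*Proof.* Put $q=\|\hat T-T'\|$, so $\rho\le h^{-3m}(q+\lambda)$. Compare $\theta$ with the optimal rescaling of $\vartheta^*$, whose loss is at most $\lambda^2$. By (15), there is a constant $c>0$ with
$$q^2+c\lambda\eta\le\lambda^2+O\big(\lambda h^{-3m}(q+\lambda)\big).$$
Hence $q=O(\lambda h^{-3m})$ and $\eta=O(\lambda h^{-6m})$.

Now delete the surplus indices of $\theta$. The scale factors between $\theta$ and $\vartheta$ are bounded and bounded away from zero, so the penalty drops by at least $c'\eta$ for some constant $c'>0$. The contraction changes by $O(\eta^2)$, so the loss rises by at most
$$O(q\eta^2+\eta^4)=\lambda\eta\cdot O(\lambda h^{-9m}+\lambda^2h^{-18m})=o(\lambda\eta),$$
because $\lambda\le h^{12m}$. Optimality forces $\eta=0$. The conclusions follow from (8) and Lemma 9. ∎

For a Bayesian network, let $\hat p$ be the empirical distribution of $n$ independent samples and put $\hat T=\hat p/\sqrt\pi$. For small $\epsilon$,
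$$\mathbb E\|\hat T-T\|^2\le n^{-1}\sum_xp(x)/\pi(x)\le2|\mathcal X|/n.$$
Theorem 17 therefore recovers the skeleton with probability at least $1-2|\mathcal X|/(n\lambda^2)$.

## 9. Examples

The table applies the theorems to weakly coupled binary versions of the four DAGs tested by Troyano Olivas et al. Each entry lists the pairs present in addition to the skeleton. The last column lists the bonds of order $\epsilon$.

| DAG | Moral graph | $2<\gamma<27$ | $\gamma>27$ |
|---|---|---|---|
| $1\to3\to2$ | none | none | 1–2 |
| $1\leftarrow3\to2$ | none | none | 1–2 |
| $1\to3\leftarrow2$ | 1–2 | none | none |
| $1\to3\leftarrow2,\ 3\to4$ | 1–2 | none | 1–4, 2–4 |

A concrete collider is $p=\big(1+\epsilon x_3(x_1+x_2)\big)/8$ on $\{\pm1\}^3$. It is positive and faithful, and the conditional odds ratio of the two parents is $1-4\epsilon^2$. Here $\chi=0$. So for every fixed $\gamma>2$ and all small $\epsilon$, the moral edge 1–2 has exactly zero correction.

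## 10. Limitations and Discussion

**Theoretical scope.** The admissible coupling strength depends on the model, on $r$ and on the penalty weights. We do not prove a bound uniform in $m$. Some restriction on the strength is necessary, since by Proposition 13 any fixed $\gamma$ gives the complete graph once $\|T\|^2>(\gamma/2)^m$. Our Bayesian networks also require a joint effect of $j$ parents to have order at most $\epsilon^j$, which excludes first-order parity effects.

**Cases left open.** We do not treat $\gamma=27$, or short cycles without Assumption 1. Above the window, Theorem 16 does not decide whether the bonds of size $o(\epsilon)$ vanish.

**Non-convexity.** The theorems describe global minimizers. They do not show that a gradient method finds one.

**Relation to existing methods.** At weak coupling the skeleton can also be found by thresholding pairwise correlations, so we claim no statistical or computational advantage. The results identify what these penalties select among all tensor networks. They also relate the two proposals: to leading order, SVDinsTN prices bonds as the correction penalty does at $\gamma=2$, whatever its weights, and so it lies below the threshold 27.

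## 11. Conclusions

With weight decay, implicit rerouting and direct bonds have comparable costs, and the ratio of the penalties decides between them. For weakly coupled Bayesian networks of girth at least five, every optimal FCTN has the skeleton as its effective graph throughout the sharp window $2<\gamma<27$. In the binary case, the information needed for moralization is found in the local tensors, and raising the bond penalty past the window adds non-moral bonds. Bounds uniform in the number of variables and the full support above the window remain open.
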